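# Priced RAAM: Randomization and the Limits of Efficient Approximation in Aggregated MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a polynomial-time algorithm can compete with policies that act identically within each aggregate state of an MDP. Robust aggregation (RAAM) loses at most $2\epsilon/(1-\gamma)$, where $\epsilon$ is the aggregation error of the competitor's value function. We show that with $A$ actions the constant $2$ can be reduced to $2-2/A$, by charging the adversary a price for its interventions and randomizing the policy. We then prove that, unless P = NP, the best possible constant is exactly $2$ for deterministic policies and exactly $2-2/A$ for randomized policies, for every $A\ge2$.

## 1 Introduction

An *aggregated policy* uses the same decision rule in all states of an aggregate state. Such policies are easy to interpret, and they can be executed when only the aggregate state is observed. Computing the best one is NP-hard even when the MDP is known (Littman, 1994; Vlassis *et al.*, 2012).

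Petrik and Subramanian (2014) showed that robustness yields an efficient approximation. Their algorithm, RAAM, lets an adversary choose the true state within each aggregate state. It returns a deterministic aggregated policy $\tilde\pi$ whose return $\rho$ satisfies

$$\rho(\pi^\star)-\rho(\tilde\pi)\le 2\,\epsilon(v_{\pi^\star})/(1-\gamma).\tag{1.1}$$

Here $\pi^\star$ is the best deterministic aggregated policy, and $\epsilon(v_{\pi^\star})$, defined in Section 2, is the error of aggregating its value function. Only this one value function needs to be well approximated.

The bound (1.1) is tight for RAAM. This leaves open whether the loss is caused by the pessimism of RAAM or must be paid by *every* efficient algorithm. We show that the answer depends on whether the computed policy may randomize.

Our first contribution, described in Sections 3 and 4, is an algorithm that we call *priced RAAM*. With $A$ actions, and up to an arbitrarily small tolerance, it computes a randomized aggregated policy such that

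$$\rho(\pi)-\rho(\tilde\pi)\le \Big(2-\frac2A\Big)\frac{\epsilon(v_\pi)}{1-\gamma}\qquad\text{for every aggregated policy }\pi.\tag{1.2}$$

For two actions, this halves the guarantee of RAAM.

Our main contribution, described in Section 5, is that both constants are computational thresholds. For every $A\ge2$, any fixed reduction of the constant in (1.2) is NP-hard once $\gamma$ is a constant sufficiently close to $1$. The same is true of (1.1) when the output must be deterministic. RAAM is therefore optimal among efficient algorithms that return deterministic policies.

Both lower bounds use competitors that are deterministic and optimal among *all* aggregated policies. The benefit of randomization is thus purely computational: it helps even when the best policy does not need it.

## 2 Preliminaries

An MDP has finite states $\mathcal S$, actions $\mathcal A=\{1,\dots,A\}$, transition probabilities $P$, rewards $r(s,a)\in[-1,1]$, an initial distribution $\alpha$, and a discount factor $\gamma\in(0,1)$. All data are rational and given explicitly. For $v\in\mathbb R^{\mathcal S}$, let

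$$q_v(s,a)=r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\,v(s'),$$

and let $q_v(s)\in\mathbb R^{\mathcal A}$ be the vector of these values. We write $\|\cdot\|$ for the Euclidean norm, $[y]_+=\max\{y,0\}$, and $[n]=\{1,\dots,n\}$.

An *aggregation* partitions $\mathcal S$ into *blocks*, and $B(s)$ is the block containing $s$. An aggregated policy assigns one distribution in $\triangle^{\mathcal A}$ to each block. These policies form the set $\Pi_R$, and the deterministic ones form $\Pi_D$. A policy has value function $v_\pi$ and return $\rho(\pi)=\alpha^{\mathsf T}v_\pi$. The aggregation error of $v$ is its $L_\infty$ distance from the blockwise constant functions:

$$\epsilon(v)=\tfrac12\max_B\ \max_{s,s'\in B}\big(v(s)-v(s')\big).$$

An algorithm receives an MDP, an aggregation, and a tolerance $\tau>0$. It is *efficient* if its running time is polynomial in the input size, $1/(1-\gamma)$, and $1/\tau$. It has *loss factor* $c\ge0$ against a class of policies if its output $\tilde\pi\in\Pi_R$ satisfies

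$$\rho(\pi)-\rho(\tilde\pi)\le \frac{c\,\epsilon(v_\pi)}{1-\gamma}+\tau\tag{2.1}$$

for every $\pi$ in the class. RAAM with the full model and complete robustness has loss factor $2$ against $\Pi_D$. Petrik and Subramanian (2014, Theorem 4.1) state this for an optimal competitor, but their argument does not use optimality.

## 3 Priced RAAM: Charging the Adversary

This section describes the algorithm and a variant that needs no linear programs.

The adversary in RAAM can replace the current state by any state of the same block for free. We charge it a price $\delta>0$, paid to the decision maker. The result is an $s$-rectangular robust MDP (Wiesemann *et al.*, 2013) on the original states, with Bellman operator

$$(L_\delta v)(s)=\max_{p\in\triangle^{\mathcal A}}\ \min_{b\in B(s)}\Big\{\langle p,q_v(b)\rangle+\delta\,\mathbf 1_{b\ne s}\Big\}.\tag{3.1}$$

The value computed by RAAM is a lower bound. In contrast, the priced value is an *upper* bound on every aggregated policy's value function that varies by at most $\delta$ within blocks. The maximizer in (3.1) may differ among the states of a block, so Algorithm 1 ends by choosing one distribution that hedges among them.

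---

**Algorithm 1:** Priced RAAM

**Input:** MDP, aggregation, tolerance $\tau$

1. Set $h=\tau(1-\gamma)/2$. Let $V$ be the least multiple of $h$ with $V\ge1/(1-\gamma)$.
2. For each $\delta\in\{h,2h,\dots,2V\}$:
   - (a) Starting from $v=-V\mathbf 1$, repeat $v\leftarrow h\lfloor L_\delta v/h\rfloor$ until $v$ stops changing.
   - (b) For each block $B$, let $\pi_\delta(B)$ minimize $\max_{s\in B}\{(L_\delta v)(s)-\langle p,q_v(s)\rangle\}$ over $p\in\triangle^{\mathcal A}$.
3. Evaluate each $\pi_\delta$ in the original MDP and **return** one with the largest return.

---

The next example shows that (1.2) is tight for Algorithm 1. It is also the starting point of the hardness construction.

**Example 3.1.** *Consider one block with states $1,\dots,A$ and initial state $1$. Action $a$ in state $s$ earns $-\mathbf 1_{a\ne s}$ and leads to state $a$. Always taking action $1$ has return $0$ and aggregation error $1/2$. By symmetry, $v$ remains constant in Step 2(a), so Step 2(b) selects the uniform distribution. Its return is $-(1-1/A)/(1-\gamma)$.*

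Deterministic policies lose at most $1$ in this example, so the improvement over RAAM concerns the worst case. One can always run both algorithms and keep the better policy.

### 3.1 Reducing Computational Complexity

Against deterministic competitors, it suffices to restrict $p$ in (3.1) to single actions. With $m_a=\min_{b\in B(s)}q_v(b,a)$, the operator becomes

$$(L^D_\delta v)(s)=\max_{a\in\mathcal A}\ \min\{q_v(s,a),\ m_a+\delta\}.\tag{3.2}$$

Once $q_v$ is known, this update takes $O(|\mathcal S|A)$ operations. The hedging step also has a closed form.

**Theorem 3.2.** *In Algorithm 1, replace $L_\delta$ by $L_\delta^D$. In Step 2(b), give action $a$ the probability $[m_a-\theta]_+/\delta$, where $\theta$ makes the probabilities sum to one. The resulting algorithm is efficient and has loss factor $2-2/A$ against $\Pi_D$. Choosing instead an action that maximizes $m_a$ gives a deterministic policy and loss factor $2$.*

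The proof is deferred to Appendix A.1.

## 4 Performance Loss Bounds

The following theorem states the guarantee of priced RAAM.

**Theorem 4.1.** *Algorithm 1 is efficient and has loss factor $2-2/A$ against $\Pi_R$.*

We first compare this with earlier guarantees. Classical aggregation with fixed weights has a loss of order $\epsilon/(1-\gamma)^2$ (Tsitsiklis and Van Roy, 1996). Better dependence on $\gamma$ is possible with weights given by an invariant distribution (Van Roy, 2006), or by solving an NP-hard problem (Petrik, 2012). Dong *et al.* (2019) and Russo (2023) obtain order $1/(1-\gamma)$ against the unrestricted optimum. They assume that the *action values of every action* are nearly constant on blocks, for the optimal policy and for all aggregated policies, respectively. When only $\epsilon(v_\pi)$ is small, (1.1) is the best previous bound we know for efficiently computing an aggregated policy.

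The proof needs two lemmas. The first shows how to hedge among functions with small ranges.

**Lemma 4.2.** *Let $f_1,\dots,f_A$ be functions on a set $B$ with $m_i\le f_i\le m_i+\delta$. Let $\lambda_i=[m_i-\theta]_+/\delta$, where $\theta$ is chosen so that $\sum_i\lambda_i=1$. Then, everywhere on $B$,*

$$\max_j f_j-\sum_i\lambda_if_i\le\delta(1-\|\lambda\|^2)\le\delta(1-1/A).$$

*Proof.* For each $j$,

$$f_j-\sum_i\lambda_if_i\le(1-\lambda_j)(m_j+\delta)-\sum_{i\ne j}\lambda_im_i=\delta+(m_j-\delta\lambda_j)-\sum_i\lambda_im_i .$$

The definition of $\lambda$ gives $m_j-\delta\lambda_j\le\theta$ and $\sum_i\lambda_im_i=\theta+\delta\|\lambda\|^2$. Finally, $\|\lambda\|^2\ge1/A$. $\square$

A block may have many more than $A$ different maximizers in (3.1). Helly's theorem shows that only $A$ of them matter at a time.

**Lemma 4.3.** *For every $v$ and every block $B$, there is $p\in\triangle^{\mathcal A}$ such that*

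$$\langle p,q_v(s)\rangle\ge(L_\delta v)(s)-\delta(1-1/A)\qquad\text{for all }s\in B.\tag{4.1}$$

*Proof.* Each of these finitely many constraints defines a convex subset of the $(A-1)$-dimensional simplex. By Helly's theorem, it suffices to satisfy the constraints of any $A$ states $s_1,\dots,s_A\in B$, not necessarily distinct. Let $p_i$ attain the maximum in (3.1) at $s_i$, and define

$$f_i(s)=\min_{b\in B}\{\langle p_i,q_v(b)\rangle+\delta\mathbf 1_{b\ne s}\},\qquad m_i=\min_{b\in B}\langle p_i,q_v(b)\rangle .$$

Then $m_i\le f_i\le m_i+\delta$, $f_i(s)\le\langle p_i,q_v(s)\rangle$, and $f_i(s_i)=(L_\delta v)(s_i)$. With $\lambda$ from Lemma 4.2, the distribution $p=\sum_i\lambda_ip_i$ satisfies, for each $j$,

$$\langle p,q_v(s_j)\rangle\ge\sum_i\lambda_if_i(s_j)\ge f_j(s_j)-\delta(1-1/A).\qquad\square$$

*Proof of Theorem 4.1.* The operator $L_\delta$ is monotone and satisfies $L_\delta(v+k\mathbf 1)=L_\delta v+\gamma k\mathbf 1$. Its values lie between the smallest and largest entries of $q_v$, so it maps $[-V,V]^{\mathcal S}$ into itself. The iterates in Step 2(a) are therefore nondecreasing and change at most $2|\mathcal S|V/h$ times. Their entries are bounded multiples of $h$, so all linear programs and linear systems involved have polynomial size. This proves efficiency. At termination,

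$$v\le L_\delta v\le v+h\mathbf 1.\tag{4.2}$$

Fix $\pi\in\Pi_R$. Since $\epsilon(v_\pi)\le V$, the algorithm tries some $\delta$ with $2\epsilon(v_\pi)\le\delta\le2\epsilon(v_\pi)+h$. Taking $p=\pi(B(s))$ in (3.1) gives

$$(L_\delta v_\pi)(s)\ge\min_{b\in B(s)}\{v_\pi(b)+\delta\mathbf 1_{b\ne s}\}=v_\pi(s).\tag{4.3}$$

Let $k=\max_s(v_\pi(s)-v(s))$. By (4.2) and (4.3), $v_\pi\le L_\delta(v+k\mathbf 1)\le v+(h+\gamma k)\mathbf 1$. Hence $k\le h/(1-\gamma)$.

By (4.1) and (4.2), the rewards and transitions of $\pi_\delta$ satisfy $r_{\pi_\delta}+\gamma P_{\pi_\delta}v\ge v-\delta(1-1/A)\mathbf 1$. Iterating this inequality gives $v_{\pi_\delta}\ge v-\frac{\delta(1-1/A)}{1-\gamma}\mathbf 1$. Therefore

$$\rho(\pi)-\rho(\pi_\delta)\le\frac{h+(1-1/A)(2\epsilon(v_\pi)+h)}{1-\gamma}\le\Big(2-\frac2A\Big)\frac{\epsilon(v_\pi)}{1-\gamma}+\tau .$$

The returned policy is at least as good as $\pi_\delta$. $\square$

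## 5 Hardness Results

This section shows that the loss factors of RAAM and priced RAAM are optimal.

**Theorem 5.1.** *Fix $A\ge2$, and let $(\Pi,\kappa)$ be either $(\Pi_R,\,1-1/A)$ or $(\Pi_D,\,1)$. For every $c<2\kappa$ there is $\gamma_0<1$ such that the following holds for every rational $\gamma\in[\gamma_0,1)$. Unless P = NP, no efficient algorithm with outputs in $\Pi$ has loss factor $c$ on MDPs with $A$ actions and discount factor $\gamma$. This holds even if (2.1) is required only for deterministic policies that are optimal in $\Pi_R$.*

We reduce from *Label Cover*. An instance is a simple bipartite graph on $U\cup W$ with a map $\phi_{uw}:[n]\to[n]$ for each edge. A labeling $\sigma$ of the vertices satisfies the edge $uw$ if $\phi_{uw}(\sigma_u)=\sigma_w$.

**Theorem 5.2** (Arora *et al.*, 1998; Raz, 1998; Feige, 1998)**.** *For every $\beta>0$ there are $n$ and $d$ such that it is NP-hard to distinguish the following two cases for instances with label set $[n]$ in which every $u\in U$ has degree $d$. In the YES case, some labeling satisfies all edges. In the NO case, no labeling satisfies more than a fraction $\beta$ of the edges.*

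The difficulty is that $\epsilon(v_\pi)$ involves all states, including those reached only after mistakes. The competitor's value at such a state must be close to its value elsewhere in the block. We therefore cannot simply record a violated constraint and punish it later with a large penalty.

Instead, we make many copies of each decision, indexed by vectors $\ell\in\mathbb R^{\mathcal A}$ called *levels*. A competitor that chooses $a$ has value within $1$ of $\ell(a)$ throughout the copy at level $\ell$. When $\ell$ is large, much is at stake in the decision, and yet the aggregation error remains small. Small tests modeled on Example 3.1 tie neighboring copies together, and a fixed-point argument shows that these weak ties suffice.

### 5.1 Construction

**Parameters.** Fix a rational $\eta\in(0,1/20)$. Take $n,d$ from Theorem 5.2 with $\beta=\eta^4/512$, and let

$$K=\lceil4(n+1)/\eta\rceil,\qquad \mathbb B=\Big\{y\in\mathbb R^{\mathcal A}:\ \sum_ay(a)=0,\ \|y\|\le K\Big\}.$$

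The levels are a finite set $\Lambda\subset\mathbb B$ of rational points, including $0$, whose open $\eta$-balls cover $\mathbb B$. Two levels, possibly equal, are *adjacent* if their distance is at most $2\eta$. The adjacency graph is connected because $\mathbb B$ is connected.

A *variable* is a pair $x=(w,z)$ with $w\in W$ and $z:[n]\to\mathcal A$. For $u\in U$, let $X_u$ consist of the $dA^n$ variables for which $w$ is a neighbor of $u$. For such a variable and $j\in[n]$, write $x_u(j)=z(\phi_{uw}(j))$. Let $M$ be $dA^n$ times the number of ordered pairs of adjacent levels, and set

$$N=\Big\lceil \frac{K^2M}{\eta^2}\Big\rceil,\qquad T=NdA^n|\Lambda|,\qquad\gamma_0=1-\frac{\eta}{8MK(T+n+2)}.$$

These constants depend only on $A$ and $\eta$. Fix a rational $\gamma\in[\gamma_0,1)$.

**Blocks and rewards.** There is a block $B(x,\ell)$ for each variable $x$ and level $\ell$. Its states *query $x$ at level $\ell$*. Every other state forms its own block and has level $0$. At a query state of level $\ell$ whose successors have level $\ell'$, action $a$ earns the *base reward*

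$$\ell(a)-\gamma\,\ell'(a).\tag{5.1}$$

In the components below, all successors of a query state have the same level, and this level is nonzero only if they query the same variable.

**Pair tests.** For each variable $x$ and ordered pair of adjacent levels $(\ell,\ell')$, there is an entry state in $B(x,0)$, together with states $(0,b)\in B(x,\ell)$ and $(1,b)\in B(x,\ell')$ for $b\in\mathcal A$. Action $a$ leads from the entry to $(0,a)$, and from $(i,b)$ to $(1-i,a)$. At $(i,b)$, a penalty $\mathbf 1_{a\ne b}$ is subtracted from the base reward.

**Linear tests.** For each $u$ and each choice of levels $(\ell_x)_{x\in X_u}$, define

$$G(j)=\frac1{|X_u|}\sum_{x\in X_u}\ell_x(x_u(j)),\qquad\mu=\min_{j\in[n]}G(j).$$

The test has singleton states $o_1,\dots,o_n$, with entry $o_1$, and one state in $B(x,\ell_x)$ for each $x\in X_u$. Regardless of the actions, it moves through $o_1,\dots,o_n$, then to a uniformly random one of its query states, and then back to $o_1$. The singleton states have rewards

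$$r(o_j,a)=-\gamma^{n+1-j}(G(j)-\mu)\,\mathbf 1_{a=1}-\gamma\mu\,\mathbf 1_{j=n}.\tag{5.2}$$

**Deficits.** Given distributions $p_{x,\ell}$ for the blocks $B(x,\ell)$, the *deficits* of a pair test and a linear test are, respectively,

$$D=1-\langle p_{x,\ell},p_{x,\ell'}\rangle,\qquad D=\frac1{n+1}\Big(\mu-\frac1{|X_u|}\sum_{x\in X_u}\langle\ell_x,p_{x,\ell_x}\rangle\Big).$$

The *tests of $u$* are its linear tests and the $M$ pair tests of the variables in $X_u$. Let $D_u(\pi)$ be their largest deficit under the distributions of $\pi$.

**Probes.** The process starts at a state $s_u$, with $u\in U$ uniform, and makes $T$ queries in a fixed order, the first at $s_u$. It handles the variables of $X_u$ one at a time. For each variable it goes through all levels, beginning with $0$, and queries each level $N$ times. The probe state records $u$ and all actions taken so far. After the last query:

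- With probability $\eta$, the process enters a uniformly random pair test of $u$.
- Otherwise it computes the deficits of the tests of $u$ from the recorded empirical action frequencies. It enters a test with the largest empirical deficit if that deficit is at least $\eta$, breaking ties by a fixed rule. If there is no such test, it enters an absorbing *sink* with reward $0$.

The MDP has $O(|U|+|W|)$ states and can be constructed in polynomial time. Its rewards lie in $[-3K,3K]$, and we rescale them at the end.

### 5.2 Analysis

The first lemma constructs the competitor.

**Lemma 5.3.** *In the YES case, some $\pi^\star\in\Pi_D$ has $\rho(\pi^\star)=0$ and $\epsilon(v_{\pi^\star})\le1/2$.*

*Proof.* Let $\sigma$ satisfy all edges. For $x=(w,z)$, let $\pi^\star$ take the action $a_x=z(\sigma_w)$ in every block $B(x,\ell)$. Then $a_x=x_u(\sigma_u)$ for $x\in X_u$. In each linear test of $u$, let $\pi^\star$ take action $1$ at $o_{\sigma_u}$ and action $2$ at the other $o_j$.

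Define $v(s)=\ell(a_x)$ for $s\in B(x,\ell)$, except that we subtract $\mathbf 1_{a_x\ne b}$ when $s$ is a pair-test state $(i,b)$. Set $v=0$ at the sink and at each $o_1$. Define $v(o_n),\dots,v(o_2)$ backward by the Bellman equation of $\pi^\star$.

Under $\pi^\star$, a successor of a query of $x$ has value $\ell'(a_x)$, where $\ell'$ is its level. By (5.1), the Bellman equation thus holds at every query state. The query states of a linear test have average value $G(\sigma_u)$. By (5.2), the right-hand side of the Bellman equation at $o_1$ is

$$-\gamma^n(G(\sigma_u)-\mu)-\gamma^n\mu+\gamma^nG(\sigma_u)=0.$$

Hence $v=v_{\pi^\star}$. This function varies by at most $1$ within each block and vanishes at each $s_u$. $\square$

The next lemma converts deficits into loss. Its proof is a calculation, deferred to Appendix A.2.

**Lemma 5.4.** *For every $\pi\in\Pi_R$ and $u\in U$,*

$$(1-\gamma)\,v_\pi(s_u)\le-(1-5\eta)\,[D_u(\pi)-3\eta]_+ .$$

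It remains to show that small deficits reveal a good labeling. Fix $\pi\in\Pi_R$. Call a variable *coherent* if $\langle p_{x,\ell},p_{x,\ell'}\rangle\ge1/A+\eta$ for all adjacent $\ell,\ell'$. This asks only slightly more agreement than uniform guessing achieves, and the preferred action may still drift from level to level. The following lemma shows that it cannot drift favorably in all directions.

**Lemma 5.5.** *Each coherent variable $x$ has a level $\ell_x$ with $\langle\ell_x,p_{x,\ell_x}\rangle\le-K\eta/2$.*

*Proof.* Let $\bar p_\ell=p_{x,\ell}-\mathbf 1/A$. These vectors sum to zero over the actions and have norm at most $1$. Adjacent levels satisfy $\langle\bar p_\ell,\bar p_{\ell'}\rangle\ge\eta$.

For $y\in\mathbb B$, let $g(y)$ be the average of the $\bar p_\ell$ with weights proportional to $[\eta-\|y-\ell\|]_+$. The function $g$ is continuous and $\|g\|\le1$. Levels with positive weight at $y$ are pairwise adjacent, so each of them satisfies $\langle g(y),\bar p_\ell\rangle\ge\eta$. In particular, $g$ never vanishes.

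By Brouwer's theorem, the map $y\mapsto-Kg(y)/\|g(y)\|$ has a fixed point $y\in\mathbb B$. For any level $\ell$ with positive weight at this point,

$$\langle\ell,p_{x,\ell}\rangle=\langle\ell,\bar p_\ell\rangle\le\langle y,\bar p_\ell\rangle+\eta\le-K\eta+\eta\le-K\eta/2.\qquad\square$$

**Lemma 5.6.** *In the NO case, each $\pi\in\Pi$ has $D_u(\pi)\ge\kappa-\eta$ for at least a fraction $1-\eta$ of the vertices $u\in U$.*

*Proof.* Choose $\ell_x$ by Lemma 5.5 for each coherent variable, and let $\ell_x=0$ for the others. For $w\in W$ and $j\in[n]$, define

$$F_w(j)=-\frac1K\,\mathbb E_z\big[\ell_{(w,z)}(z(j))\big],$$

where $z:[n]\to\mathcal A$ is uniform. Let $e_a$ denote the $a$-th unit vector. Under the inner product $\mathbb E_z\langle\cdot,\cdot\rangle$, the functions $z\mapsto e_{z(j)}-\mathbf 1/A$ are orthogonal for distinct $j$ and have norm at most $1$. Their inner products with $z\mapsto-\ell_{(w,z)}/K$, which also has norm at most $1$, are the numbers $F_w(j)$. Bessel's inequality gives $\sum_jF_w(j)^2\le1$. Thus $F_w\le1$, and the set $J_w=\{j:F_w(j)\ge\eta/8\}$ has at most $64/\eta^2$ elements.

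Call $u$ *good* if $D_u(\pi)<\kappa-\eta$. For a good $u$, every variable in $X_u$ is coherent. This is immediate when $\kappa=1-1/A$. When $\pi$ is deterministic and $\kappa=1$, it holds because every pair deficit is either $0$ or $1$.

The linear test of a good $u$ with the levels $(\ell_x)_{x\in X_u}$ has deficit less than $1$. Therefore

$$\mu<-K\eta/2+n+1\le-K\eta/4 .$$

Let $\sigma_u$ be a label attaining this minimum $\mu$. Then the average of $F_w(\phi_{uw}(\sigma_u))$ over the neighbors $w$ of $u$ is at least $\eta/4$. Hence $\phi_{uw}(\sigma_u)\in J_w$ for at least a fraction $\eta/8$ of these neighbors.

Label each $w$ by a uniformly random element of $J_w$ when this set is nonempty, and label all remaining vertices arbitrarily. If a fraction $f$ of $U$ is good, the expected fraction of satisfied edges is at least $f\eta^3/512$. This is at most $\beta$, so $f\le\eta$. $\square$

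*Proof of Theorem 5.1.* Choose $\eta$ so that $c<2(\kappa-10\eta)$. Divide all rewards by $3K$, and let $\epsilon_0=1/(6K)$.

In the YES case, the policy of Lemma 5.3 has return $0$ and aggregation error at most $\epsilon_0$. It is optimal in $\Pi_R$, because Lemma 5.4 shows that no aggregated policy has a positive return. An algorithm with loss factor $c$ must therefore achieve

$$\rho(\tilde\pi)\ge-\frac{c\,\epsilon_0}{1-\gamma}-\tau.$$

In the NO case, Lemmas 5.4 and 5.6 show that every $\pi\in\Pi$ satisfies

$$\rho(\pi)\le-(1-\eta)(1-5\eta)(\kappa-4\eta)\frac{2\epsilon_0}{1-\gamma}\le-\frac{2(\kappa-10\eta)\,\epsilon_0}{1-\gamma}.$$

For a sufficiently small constant $\tau$, these two ranges are disjoint. Running the algorithm and evaluating its output then decides Label Cover in polynomial time. $\square$

### 5.3 Arbitrary Discount Factors

The value $\gamma_0$ above is extremely close to $1$. When many actions are allowed, a simpler reduction gives a lower bound at every discount factor. It differs from (1.1) by only the additive amount $2\epsilon$.

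**Proposition 5.7.** *Fix a rational $\gamma\in(0,1)$ and $c<2\gamma$. Unless P = NP, there is an $A$ for which no efficient algorithm has loss factor $c$ against $\Pi_D$ on MDPs with $A$ actions and discount factor $\gamma$.*

*Proof.* Choose $\beta$ with $c<2\gamma(1-\beta)$, and use the labels in Theorem 5.2 as actions. The MDP follows a simple random walk on the Label Cover graph, started uniformly in $U$. A state records the current vertex and, after the first step, the previous vertex and action. States with the same current vertex form a block. The first reward is $0$. Each later reward is $0$ if the previous and current actions satisfy the edge just traversed, and $-1$ otherwise.

A satisfying labeling is a policy with return $0$ and values in $\{0,-1\}$. In the YES case, the algorithm's return is thus at least $-c/(2(1-\gamma))-\tau$.

Each traversed edge is uniformly distributed, and its two actions are drawn independently from the distributions of its endpoints. In the NO case, the edge is satisfied with probability at most $\beta$. Every aggregated policy then has return at most $-\gamma(1-\beta)/(1-\gamma)$. A small constant $\tau$ separates the two cases. $\square$

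## 6 Conclusion

Among efficient algorithms that return deterministic aggregated policies, RAAM has the best possible loss factor unless P = NP. Randomization reduces the factor from $2$ to exactly $2-2/A$, and a robust MDP with a priced adversary attains this value.

These constants are optimal for guarantees that hold at all discount factors. We have not determined the best constant for a given $\gamma$ and $A$. With unrestricted actions, it lies between $2\gamma$ and $2$. Priced RAAM also uses the full model and stores one value per original state. Whether its guarantee can be obtained from a sample of the states remains open.

## A Technical Proofs

### A.1 Proof of Theorem 3.2

The operator $L_\delta^D$ is monotone, satisfies the same shift identity as $L_\delta$, and preserves $[-V,V]^{\mathcal S}$. Thus (4.2) and the iteration bound still hold. Inequality (4.3) holds for deterministic $\pi$.

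On each block, apply Lemma 4.2 to $f_a(s)=\min\{q_v(s,a),m_a+\delta\}$. Since $f_a(s)\le q_v(s,a)$ and $\max_af_a=L_\delta^Dv$, the stated probabilities satisfy (4.1) for $L_\delta^D$. They can be computed by sorting the $m_a$.

If instead $a$ maximizes $m_a$, then $q_v(s,a)\ge m_a\ge(L_\delta^Dv)(s)-\delta$. This is (4.1) with $1$ in place of $1-1/A$. In both cases, the rest of the proof of Theorem 4.1 applies unchanged. $\square$

### A.2 Proof of Lemma 5.4

The choice of $\gamma_0$ ensures that

$$\gamma\ge1/2,\qquad(1-\gamma)K\le\eta,\qquad\gamma^{T+n+2}\ge1-\eta.$$

Fix $\pi$ and $u$, and let $\xi\in[0,M]$ be the sum of the deficits of the pair tests of $u$. For $x\in X_u$ and any two levels $\ell,\ell'$, independent draws from $p_{x,\ell}$ and $p_{x,\ell'}$ differ with probability at most $\xi$. If $\ell=\ell'$, this probability is a summand of $\xi$. Otherwise, draw independent actions along a simple path of adjacent levels from $\ell$ to $\ell'$ and apply a union bound.

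**Reward in the probe.** Consider a run of query states with levels $\ell_0=0,\ell_1,\dots$ and actions $a_0,a_1,\dots$. Suppose that the run is infinite or is followed by a state of level $0$. Its base rewards telescope:

$$\sum_{t\ge0}\gamma^t\big(\ell_t(a_t)-\gamma\ell_{t+1}(a_t)\big)=\sum_{t\ge1}\gamma^t\big(\ell_t(a_t)-\ell_t(a_{t-1})\big),\tag{A.1}$$

where both sums range over the steps of the run. In a probe or pair test the sequence of blocks is fixed, so the actions are independent. If $\ell_t\ne0$, steps $t-1$ and $t$ query the same variable. Each term on the right of (A.1) therefore has expectation at most $2K\xi$. In particular, the probe earns at most $2KT\xi$ in expectation.

**Reward in a test.** We claim that the entry state $s$ of a test of $u$ with deficit $D$ satisfies

$$\gamma^Tv_\pi(s)\le2K\xi+\frac{[-D]_+-(1-4\eta)[D]_+}{1-\gamma}.\tag{A.2}$$

For a pair test, write $p=p_{x,\ell}$ and $p'=p_{x,\ell'}$. Use (A.1) and include the penalties. The term $t=1$ contributes at most $2K\xi$. The expected terms for $t\ge2$ alternate between two values, and their discounted sum is

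$$\frac{\gamma^2}{1-\gamma^2}\Big(\langle\ell'-\gamma\ell,\ p'-p\rangle-(1+\gamma)D\Big).$$

Let $y=\ell'-\gamma\ell$, so that $\|y\|\le3\eta$. For independent $a\sim p$ and $a'\sim p'$,

$$\langle y,p'-p\rangle=\mathbb E[y(a')-y(a)]\le\sqrt2\,\|y\|\,D\le3\eta(1+\gamma)D.$$

Thus $v_\pi(s)\le2K\xi-\gamma^2(1-3\eta)D/(1-\gamma)$. Since $D\ge0$, this implies (A.2).

For a linear test, the first term of (5.2) is nonpositive. Dropping it and summing over rounds of length $n+1$ gives

$$v_\pi(o_1)\le-\frac{(n+1)\gamma^n}{1+\gamma+\dots+\gamma^n}\cdot\frac D{1-\gamma}.$$

The first fraction lies in $[\gamma^n,1]$, which implies (A.2) for either sign of $D$. The sink also satisfies (A.2), with $D=0$.

**Selection of the test.** Let $\zeta$ be the largest Euclidean error of the probe's empirical action distributions. The pair tests with $\ell=\ell'$ have deficits $1-\|p_{x,\ell}\|^2$, so

$$\mathbb E\zeta^2\le\sum_{x\in X_u,\ \ell\in\Lambda}\frac{1-\|p_{x,\ell}\|^2}N\le\frac\xi N\le\frac{\eta^2\xi}{K^2M}.$$

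In particular, $K\,\mathbb E\zeta\le\eta$. Every empirical deficit is within $K\zeta$ of the true deficit.

Let $Y$ be the true deficit of the test selected by the empirical rule, with $Y=0$ if the rule selects the sink. The rule gives

$$Y\ge D_u(\pi)-\eta-2K\zeta,\qquad[-Y]_+\le[K\zeta-\eta]_+\le\frac{K^2\zeta^2}{4\eta}.$$

Taking expectations,

$$\mathbb E\big([Y]_+\big)\ge[D_u(\pi)-3\eta]_+,\qquad\mathbb E\big([-Y]_+\big)\le\frac{\eta\xi}{4M}.$$

**Combining the bounds.** A uniformly random pair test has expected deficit $\xi/M$. Adding the probe reward to the expectation of (A.2) yields

$$
\begin{aligned}
(1-\gamma)v_\pi(s_u)\le{}&2K(T+1)(1-\gamma)\xi-\frac{\eta(1-4\eta)\xi}M+\frac{\eta\xi}{4M}\\
&-(1-\eta)(1-4\eta)[D_u(\pi)-3\eta]_+ .
\end{aligned}
$$

The first term is at most $\eta\xi/(4M)$ by the choice of $\gamma_0$, and the second is at most $-\eta\xi/(2M)$. The first three terms therefore sum to at most zero. Since $(1-\eta)(1-4\eta)\ge1-5\eta$, the lemma follows. $\square$

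## B Related Work

Aggregated policies are the memoryless policies of a POMDP with deterministic observations. Their optimization is known to be hard, both exactly (Littman, 1994; Vlassis *et al.*, 2012) and approximately (Lusena *et al.*, 2001). Those results do not measure loss against the competitor's aggregation error, and so do not identify the best constant in (2.1). Guan *et al.* (2026) bound the value error caused by aggregation and shared actions, but do not address computational limits.

Singh *et al.* (1994) showed that the best randomized memoryless policy can be much better than the best deterministic one. The separation in Theorems 4.1 and 5.1 is of a different kind, since it persists when the two optima coincide.

Several ingredients of our proofs come from other settings. Penalizing an adversary instead of constraining it is familiar in robust control (Hansen and Sargent, 2001). The weights in Lemma 4.2 are the Euclidean projection onto the simplex, also called sparsemax (Martins and Astudillo, 2016). Storing the last action in the state to obtain a quadratic return, as in Example 3.1, appears in Vlassis *et al.* (2012). The rewards (5.1) are an action-dependent form of potential shaping (Ng *et al.*, 1999).

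The variables $(w,z)$ form a long code (Bellare *et al.*, 1998), and decoding labels from large coefficients follows Håstad (2001). The linear tests are inspired by the promise satisfiability problems of Austrin *et al.* (2017) and Brandts *et al.* (2021), whose complexity changes at the fractions $1/2$ and $1-1/A$, respectively. Topological arguments have been used before in hardness proofs, for example by Dinur *et al.* (2005). The elements specific to this paper are the use of the priced operator as an upper bound that can be rounded, and the system of levels that keeps the competitor's aggregation error small.
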